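# A Linear Stability Barrier for Layer-wise Implicit Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit stochastic gradient descent (ISGD) tolerates large learning rates, and Implicit Backpropagation (IB) makes it affordable by treating one layer at a time. We determine how much stability a layer-wise approximation can retain in the worst case. We study linear stability at interpolating parameters, for scalar outputs and weighted squared loss. The methods keep no memory between steps. Each layer responds linearly, to first order, to the gradients it receives, with coefficients that depend arbitrarily on its local data.

For depth $d\ge3$ and per-datapoint curvature at most $L$, stability on all problems at learning rate $\eta\ge2/L$ takes
$$\Theta\Big(\min\Big\{d,\ \sqrt{d\log(1+\eta L/d)}\Big\}\Big)$$
forward-backward passes per step. With one pass the limit is exactly $\eta=2/L$, which both IB and ordinary backpropagation attain. Solving the layer-wise implicit equations exactly does worse: the worst-case limit falls to order $1/(L\sqrt\kappa)$, where $\kappa$ is the condition number.

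## 1 Introduction

Backpropagation diverges when its learning rate is too large for the curvature of the loss. In convex optimization ISGD removes this restriction [16], but on a neural network each ISGD step is a nonconvex problem that couples all the layers.

Fagan and Iyengar [7] made the step tractable with two approximations. Each layer is updated with the others held fixed, and the layers above it are linearized. In their experiments the resulting method, IB, began to diverge at learning rates 20% to 200% higher than explicit backpropagation (EB). A costly numerical solution of the full ISGD equation was more robust still. They asked whether better approximations exist, and suggested a quadratic model of the higher layers.

This paper asks how far one can get while keeping their first approximation. We make all computation within a layer free, and allow $s$ forward-backward passes on each sampled datapoint. For the memoryless methods defined in Section 3, we find the largest learning rate that is linearly stable on every interpolation problem with scalar output, weighted squared loss and depth $d\ge3$.

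- With one pass it is exactly $2/L$. In this sense IB is already optimal, and so is EB.
- With $s$ passes it tends to $2s^2/L$ as $d\to\infty$. Explicit Chebyshev steps attain this value, so implicit solves gain nothing in the limit.
- Order-of-magnitude gains over explicit steps begin only beyond $\sqrt d$ passes. Unconditional stability takes $\Theta(d)$ passes.

We also analyze the suggested quadratic model, in its Gauss–Newton form. It can be unstable at arbitrarily small values of $\eta L$, even on a two-layer relu network with two unweighted datapoints.

The lower bound has two steps. First, a second datapoint can destabilize a method whose layers damp their steps by different amounts. A layer with little curvature must therefore find out whether *some other* layer has a lot. Second, this amounts to computing an OR over the layers, and each pass adds only one to the degree of the polynomial that a layer can compute.

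Section 2 gives the setting and earlier work, and Section 3 defines layer-wise methods. Section 4 states the bounds and Section 5 concludes. All proofs are in the appendices.

## 2 ISGD stability and related methods

### 2.1 Linear stability

Let $f_\theta$ be a fully connected network with $d$ layers and scalar output. Layer $k$ has parameters $\theta_k=(W_k,B_k)$ and output $\sigma(\theta_kz^k)$, where $z^k$ is its input with a 1 appended. The activation $\sigma$ is Lipschitz, and is $C^2$ near some point $q_0$ with $\sigma'(q_0)\neq0$. The relu, arctan, hardtanh and smoothstep all qualify.

A datapoint $(x,y,w)$ with weight $w>0$ has loss $\frac12r(\theta)^2$, where
$$r(\theta)=\sqrt w\,(f_\theta(x)-y).$$
As in the experiments of [7], there is no ridge term.

A *problem* is a finite dataset together with a parameter $\theta^*$ that fits every datapoint, such that $\sigma$ is $C^2$ near every pre-activation at $\theta^*$. For a given datapoint write
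$$j=\nabla r(\theta^*)=(j_1,\dots,j_d),\qquad a_k=\eta\|j_k\|^2,\qquad A=\sum_ka_k.$$
The Hessian of its loss is $jj^\top$. The problem has *curvature at most $L$* if $\|j\|^2\le L$ for every datapoint.

Let $\delta=\theta-\theta^*$. Up to an error $o(\|\delta\|)$, a step of each method below has the form
$$\delta\leftarrow\delta-u\,(j^\top\delta),\tag{1}$$
where $u$ depends on the sampled datapoint. We sample datapoints independently and uniformly. A method is *unstable* on a problem if, from some initial $\delta$, recursion (1) grows exponentially with probability one. Otherwise it is *stable*. Our positive results prove the stronger property that the recursion stays bounded almost surely.

EB has $u=\eta j$, so (1) is nonexpansive when $\eta L\le2$. Exact ISGD has $u=\eta j/(1+A)$, so (1) is nonexpansive for every $\eta$.

### 2.2 Related methods

Linear stability at interpolating minima is a standard way to study SGD [19]. Asi and Duchi [2] and Schaipp, Gower and Taylor [17] prove robustness to the learning rate for proximal steps and for cheaper model-based steps. The cheaper steps use the norm of the whole gradient, so they are not layer-wise. Besides IB, methods built from per-layer subproblems include ProxProp [8] and LocoProp [1]. Kim [11] proves an obstruction for block-local optimizers, which concerns equivariance rather than stability.

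The closest earlier bound is classical. An explicit $s$-stage Runge–Kutta method has a real stability interval of length at most $2s^2$, and Chebyshev polynomials attain it [10, Sec. IV.2]. Its proof needs the update to be a polynomial in the Hessian, which fails once layers can solve implicit equations. Theorem 1 extends the bound to such methods, with the same constant at large depth. Theorem 2 shows where the square-root law stops holding.

Recursion (1) is a Kaczmarz method with a mismatched adjoint. Lorenz, Rose and Schöpfer [12] give sufficient conditions for its convergence, and Theorem 3(a) follows their calculation. Our instability lemma uses the energy identity behind the Ostrowski–Reich theorem [15].

The degree argument adapts the polynomial method of complexity theory [3, 13, 14]. In particular, Buhrman, Cleve, de Wolf and Zalka [4] used the Coppersmith–Rivlin inequality [5] to bound the cost of small-error quantum search. Our Lemma 5 is a polynomial version of their search algorithm, in the spirit of Sherstov [18]. The contributions here are the reduction from layer-wise stability to polynomial approximation and the matching construction for arbitrary layer curvatures.

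## 3 Layer-wise methods

Let $\beta^k$ be the derivative of $r$ with respect to the output of layer $k$, so that the backpropagated gradient is $\beta^kr$. The *view* of layer $k$ consists of the datapoint, the architecture, and the values of $\theta_k,z^k,\beta^k$ at $\theta^*$. The view determines $j_k$, the layer's Hessian block, and the curvature $\beta^k\beta^{k\top}$ of the higher layers.

An *$s$-pass layer-wise method with learning rate $\eta$* runs passes on the sampled datapoint at trial points $\theta^{[1]}=\theta,\theta^{[2]},\dots,\theta^{[s]}$. It then moves to $\theta^{[s+1]}$. We require two properties.

**(a) Locality.** For $1\le t\le s$,
$$\theta_k^{[t+1]}=\theta_k-\sum_{\tau\le t}v_{kt\tau}\,r(\theta^{[\tau]})+o(\|\delta\|),\tag{2}$$
where each vector $v_{kt\tau}$ is a function of the view of layer $k$.

**(b) Consistency.** If $w\to0$ with $\theta^*,x,y$ fixed, the resulting vector $u$ in (1) satisfies $u=\eta j+o(\sqrt w)$.

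The functions in (a) may be discontinuous and may be tuned to $\eta$ and $L$. They need not be parallel to $j_k$.

Property (b) gives the learning rate its meaning, since otherwise a method could ignore $\eta$ and use $1/L$. EB, IB and ISGD depend on $\eta$ and $w$ only through $\eta w$. For such methods, (b) says that they agree with EB to first order as $\eta\to0$.

We call the update
$$\theta_k\leftarrow\arg\min_{\theta_k'}\big\{\eta\,r(\theta_k',\theta_{-k})^2+\|\theta_k'-\theta_k\|^2\big\},\tag{3}$$
applied to all layers simultaneously, *layer-wise ISGD*. It makes only the first approximation of [7]. Its *Gauss–Newton variant* replaces $r(\theta_k',\theta_{-k})$ by
$$r(\theta)+\beta^{k\top}\big(\sigma(\theta_k'z^k)-\sigma(\theta_kz^k)\big),$$
with $\beta^k$ and $z^k$ evaluated at $\theta$. This is IB with a quadratic model of the higher layers. Appendix A derives the following linearizations.

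| Method | Block $u_k$ | Layer-wise |
|---|---|---|
| EB and IB | $\eta j_k$ | yes, one pass |
| Layer-wise ISGD and its Gauss–Newton variant | $\eta j_k/(1+a_k)$ | yes, one pass |
| Exact ISGD | $\eta j_k/(1+A)$ | no |

Form (2) is preserved under further gradient steps, damped Newton steps within layers, implicit solves within layers, and fixed linear combinations of trial points. It therefore covers any fixed number of Jacobi or Chebyshev inner iterations. A Gauss–Seidel sweep through the layers counts as $d$ passes.

The definition excludes memory between steps, as in momentum or Adam. It also excludes two operations that would remove the barrier. If the layers share the scalar $A$, they can reproduce the linearization of ISGD in one pass. They can also recover $A$ by dividing gradients from two different passes, much as rational Runge–Kutta methods evade the classical bound [9].

## 4 Stability bounds for various numbers of passes

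### 4.1 Generic lower bound

On a single datapoint there is no barrier. The one-pass rule $u_k=\eta j_k/(1+da_k)$ satisfies $0\le j^\top u<1$ at every learning rate. The following theorem shows that two datapoints are enough to create one.

**Theorem 1.** *Let $d\ge3$, $n=\lfloor(d-1)/2\rfloor$ and $s\le n$. Suppose an $s$-pass layer-wise method with learning rate $\eta$ is stable on all depth-$d$, width-one problems with at most two weighted datapoints and curvature at most $L$. Then*

1. *$\eta L\le2$ if $s=1$;*
2. *$\eta L\le2s^2/(1-s^2/n)$ if $s^2<n$;*
3. *$\eta L\le2c_1s^2e^{c_2s^2/n}$, where $c_1,c_2>0$ are absolute constants.*

The proof is in Appendix B. Part 1 shows that no one-pass layer-wise method has a better worst-case threshold than IB or EB. This is compatible with the gains measured in [7], which concern the first few epochs on particular datasets.

### 4.2 Matching methods

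**Theorem 2.** *Let $d\ge3$ and $\Lambda=\eta L\in[2,\infty]$. Consider layer-wise methods with learning rate $\eta$ that are stable on all depth-$d$ problems of curvature at most $L$, of any width. The least number of passes of such a method is*
$$\Theta\Big(\min\Big\{d,\ \sqrt{d\log(1+\Lambda/d)}\Big\}\Big),$$
*with absolute implied constants. Moreover, $d+1$ passes always suffice, and $\lceil\sqrt{\Lambda/2}\,\rceil$ explicit passes suffice when $\Lambda$ is finite. In all these constructions every step of (1) is nonexpansive.*

The proof is in Appendix C. The theorem has three regimes.

| Range of $\eta L$ | Passes per step |
|---|---|
| $2$ to $d$ | $\Theta(\sqrt{\eta L})$, as for explicit methods |
| $d$ to $2^d$ | $\Theta(\sqrt{d\log(1+\eta L/d)})$ |
| $2^d$ to $\infty$ | $\Theta(d)$ |

### 4.3 More accurate layer-wise updates

Layer-wise ISGD makes fewer approximations than IB. However, it damps different layers by different amounts, and these amounts change with the datapoint. The next theorem measures the resulting loss of stability.

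Here $L$ is the largest value of $\|j\|^2$ in the dataset, $\lambda$ is the smallest positive eigenvalue of the average of $jj^\top$, and $\kappa=L/\lambda$.

**Theorem 3.** *The following hold for layer-wise ISGD and for its Gauss–Newton variant.*

*(a) The method is stable whenever $\eta L\sqrt\kappa\le1/2$.*

*(b) For every $\varepsilon>0$ there is a two-layer, width-one relu problem with two datapoints of weight one, and a learning rate with $\eta L<\varepsilon$ and $\eta L\sqrt\kappa<320$, for which the method is unstable. Moreover, the nonlinear iterates leave a fixed neighborhood of $\theta^*$ from an open set of starting points whose closure contains $\theta^*$. They do so for every sampling order that uses both datapoints infinitely often.*

The proof is in Appendix D. For $\varepsilon\le2$, EB, IB and exact ISGD are all stable on the problem in (b).

## 5 Conclusion

For the layer-wise methods of Section 3, worst-case linear stability at interpolating parameters is governed by polynomial approximation of the OR function. One pass cannot improve on ordinary backpropagation, and unconditional stability takes a number of passes proportional to the depth. A single scalar shared between the layers achieves it in one pass. This suggests that refinements of IB should focus on coordinating the layers.

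Our results do not cover methods with memory, or the behavior of training far from interpolation. The general lower bound also uses datapoints of unequal weight. Finding the corresponding limits in these other settings remains open.

## Appendix A. Derivation of the linearized updates

**IB.** Consider a node with input $z$, pre-activation $q$ and backpropagated gradient $b$. IB subtracts $\eta\alpha z$ from its parameters [7, Sec. 4.1], where $\alpha$ minimizes
$$b\,\sigma(q-\alpha\eta\|z\|^2)+\eta\|z\|^2\alpha^2/2.$$
Comparison with $\alpha=0$ gives $|\alpha|\le2\,\mathrm{Lip}(\sigma)|b|$. Stationarity then gives $\alpha=b\sigma'(q)+O(b^2)$. Since $b=O(\|\delta\|)$, IB and EB have the same linearization.

**Implicit steps.** Let $\tilde r(\Delta)$ be the residual in (3), or in its Gauss–Newton variant, at $\theta_k'=\theta_k+\Delta$. In both cases $\tilde r(0)=r(\theta)$, and $\nabla\tilde r(\Delta)\to j_k$ as $(\theta,\Delta)\to(\theta^*,0)$.

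Comparison with $\Delta=0$ shows that any minimizer has $\|\Delta\|\le\sqrt\eta\,|r(\theta)|$. Stationarity gives $\Delta=-\eta\tilde r(\Delta)\nabla\tilde r(\Delta)$, and so $\tilde r(\Delta)=r(\theta)-(a_k+o(1))\tilde r(\Delta)$. Hence
$$\Delta=-r(\theta)\Big(\frac{\eta j_k}{1+a_k}+o(1)\Big)\qquad\text{as }\theta\to\theta^*.\tag{4}$$
Treating all parameters as one block gives the formula for exact ISGD.

## Appendix B. Lower bound

**Notation.** For $s\le n$, let $G(s,n)$ be the supremum of $\max_{[0,n]}|P|$ over real polynomials of degree at most $s$ that satisfy $|P|\le1$ at $0,1,\dots,n$. We use two published inequalities.

- Markov's inequality: if $\deg P\le s$, then $\max_{[0,n]}|P'|\le(2s^2/n)\max_{[0,n]}|P|$.
- The Coppersmith–Rivlin inequality [5]: $G(s,n)\le c_1e^{c_2s^2/n}$ for absolute constants $c_1,c_2>0$.

Clearly $G(1,n)=1$. Every point of $[0,n]$ is within $1/2$ of an integer, so Markov's inequality gives $G\le1+(s^2/n)G$, as in [6]. Thus $G\le(1-s^2/n)^{-1}$ when $s^2<n$. All three parts of Theorem 1 will therefore follow from
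$$\eta L\le2s^2G(s,n).\tag{5}$$

**The networks.** Put $h=\sigma(q_0)$ and $c=\sigma'(q_0)$. Given $\omega\in\{0,1\}^n$ and $M>1$, let $M_{2i}=M$ when $\omega_i=1$, and let all other $M_k$ equal 1. Since $2n\le d-1$, we have $M_1=M_d=1$. Define the width-one parameter $\theta^*(\omega)$ by
$$W_1=0,\quad B_1=q_0,\qquad W_k=\frac{M_{k-1}}{cM_k},\quad B_k=q_0-W_kh\quad(k\ge2).$$
For every input, all pre-activations equal $q_0$ and the output is $h$. So $\theta^*(\omega)$ fits every datapoint $(x,h,w)$. The chain rule telescopes to $\beta^k=\sqrt wM_k$, which gives
$$j_1=c\sqrt w\,(x,1),\qquad j_k=c\sqrt wM_k\,(h,1)\quad(k\ge2).$$

The *main datapoint* is $(1,h,w)$. Take $w$ small enough that
$$L_0:=wc^2\big(2+(d-1)(h^2+1)\big)<L,$$
and choose $M$ so that $nwc^2(h^2+1)(M^2-1)=L-L_0$. With $|\omega|=\sum_i\omega_i$, the main datapoint then has
$$\|j\|^2=L_0+(L-L_0)|\omega|/n\le L.\tag{6}$$
On this datapoint, the view of each layer depends on at most one bit of $\omega$. The view of layer 1 depends on none.

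Let $e$ be the unit vector along the parameter $W_1$. Using $u$ and $j$ for the main datapoint, define the gain
$$\gamma(\omega)=\frac{e^\top u}{\eta\,e^\top j}.$$
The first lemma gives a criterion for instability. The next two bound the size and the degree of $\gamma$.

**Lemma 1.** *For any two-point problem with vectors $(j,u)$ and $(j',u')$ in (1), let*
$$K=\begin{pmatrix}j^\top u&j^\top u'\\ j'^\top u&j'^\top u'\end{pmatrix}.$$
*If $0\le K_{11}\le2$, $0<K_{22}<2$ and $\det K<0$, the method is unstable.*

*Proof.* Put $\rho=(j^\top\delta,\ j'^\top\delta)$. A step on datapoint $l$ subtracts from $\rho$ the $l$th column of $K$ multiplied by $\rho_l$.

We have $K_{12}K_{21}>K_{11}K_{22}\ge0$. With $D=\mathrm{diag}(|K_{21}|,|K_{12}|)$, the matrix $S=KD^{-1}$ is therefore symmetric. Its determinant is negative, so the form $Q(\rho)=-\rho^\top S^{-1}\rho$ takes positive values. Since $K$ is invertible, $j$ and $j'$ are independent, and we can choose the initial $\delta$ with $Q>0$.

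Expanding the form shows that a step on datapoint $l$ increases $Q$ by
$$D_{ll}(2-K_{ll})\rho_l^2\ge0.$$
Across three steps in the order $2,1,2$, the increase is at least $D_{22}(2-K_{22})(\rho_2^2+\tilde\rho_2^2)$, where $\tilde\rho$ is the value after the first two steps. If $\rho_2=0$ then $\tilde\rho_2=-K_{21}\rho_1$. This lower bound is thus a positive definite form in $\rho$, and so it is at least $\xi Q(\rho)$ for some fixed $\xi>0$.

Split the steps into consecutive triples. Almost surely, a limiting fraction $1/8$ of them have the order $2,1,2$. Each of these multiplies $Q$ by at least $1+\xi$, and $Q$ never decreases. Hence $Q$ and $\|\delta\|$ grow exponentially. ∎

**Lemma 2.** *Under the hypothesis of Theorem 1, $0\le\gamma(\omega)\,\eta\|j\|^2\le2$ for every $\omega$.*

*Proof.* On the main datapoint alone, each step multiplies $j^\top\delta$ by $1-j^\top u$. Stability gives $0\le j^\top u\le2$. It remains to show that $j^\top u=\gamma\eta\|j\|^2$.

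Add a second datapoint $(x',h,\varepsilon w)$. It has $j'=\sqrt\varepsilon\,v$, where $v=j+\tau e\ne0$ and $\tau=c\sqrt w(x'-1)$. We can give $\tau$ any real value by choosing $x'$. For fixed $\tau$, consistency gives $u'=\sqrt\varepsilon(\eta v+o(1))$ as $\varepsilon\to0$. Therefore
$$K_{22}=\varepsilon\big(\eta\|v\|^2+o(1)\big),\qquad\det K=\varepsilon\eta\big(\psi(\tau)+o(1)\big),$$
where
$$\begin{aligned}\psi(\tau)&=(j^\top u)\|v\|^2-(v^\top u)(j^\top v)\\&=\tau\big[(j^\top u)(e^\top j)-(e^\top u)\|j\|^2\big]+O(\tau^2).\end{aligned}$$
If the bracket is nonzero, fix a small $\tau$ with $\psi(\tau)<0$. For small enough $\varepsilon$, the two-point problem has curvature at most $L$ and satisfies the hypotheses of Lemma 1. This contradicts stability. The bracket is thus zero, which is the required identity. ∎

**Lemma 3.** *On $\{0,1\}^n$, the gain $\gamma$ is a polynomial of degree at most $s-1$.*

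*Proof.* By (2) and induction, $r(\theta^{[t]})=\pi_t(\omega)\,j^\top\delta+o(\|\delta\|)$, where
$$\pi_1=1,\qquad\pi_{t+1}=1-\sum_{\tau\le t}\pi_\tau\sum_kj_k^\top v_{kt\tau}.$$
Each $j_k^\top v_{kt\tau}$ depends on at most one bit, and every function of one bit is affine. Hence $\deg\pi_t\le t-1$.

The first block of $u$ is $\sum_{\tau\le s}\pi_\tau v_{1s\tau}$. Neither $v_{1s\tau}$ nor $e^\top j=c\sqrt w$ depends on $\omega$, and the claim follows. ∎

**Proof of Theorem 1.** Let $\bar\gamma(m)$ be the average of $\gamma(\omega)$ over $|\omega|=m$. A product of $t$ distinct bits has average $\binom mt/\binom nt$. By Lemma 3, $\bar\gamma$ therefore extends to a polynomial in $m$ of degree at most $s-1$. Define
$$P(m)=\frac{\eta(L-L_0)}{n}\,m\,\bar\gamma(m).$$
Lemma 2 and (6) give $0\le P(m)\le2$ for $m=0,\dots,n$. Hence $|P-1|\le G(s,n)$ on $[0,n]$. Markov's inequality, applied to $P-1$, yields
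$$\frac{\eta(L-L_0)}n\,\gamma(0)=P'(0)\le\frac{2s^2}nG(s,n).$$
Now let $w\to0$, so that $L_0\to0$. The network $\theta^*(0)$ does not depend on $w$ or $M$, so consistency gives $\gamma(0)\to1$. This proves (5). ∎

## Appendix C. Matching methods

**Notation.** Let $g_k$ be the gradient block of layer $k$ in the first pass, so that $g_k=j_kr(\theta)+o(\|\delta\|)$. Call a function $p$ of $a=(a_1,\dots,a_d)$ *available* if every layer $k$ can form $p(a)g_k+o(\|\delta\|)$ as a fixed linear combination of the gradient blocks it has received so far. Constants are available after one pass. Linear combinations of available functions are available.

We will construct available continuous functions $\gamma$ satisfying
$$\gamma(0)=1,\qquad0\le A\gamma(a)\le2\quad\text{whenever }A\le\Lambda.\tag{7}$$
The final step is then $\theta_k\leftarrow\theta_k-\eta\gamma g_k$, to first order. It is consistent because $\gamma(0)=1$. Its linearization $I-\eta\gamma jj^\top$ is symmetric with eigenvalues $1$ and $1-A\gamma$, so it is nonexpansive.

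All coefficients used by layer $k$ below are continuous functions of $a_k$. The layer can thus evaluate them at $\eta\|\nabla_{\theta_k}r(\theta)\|^2$, without knowing $\theta^*$.

**Lemma 4.** *Let $\phi$ be a function such that $\phi(a)/a$ extends continuously to $[0,\infty)$ and $\phi(0)=0$. Let $E_t$ be the elementary symmetric polynomial of degree $t$ in $\phi(a_1),\dots,\phi(a_d)$. If $p$ is available, then $m$ further passes make $pE_1,\dots,pE_m$ available.*

*Proof.* Suppose $pE_0,\dots,pE_{t-1}$ are available, where $E_0=1$. Run a pass at the point whose $k$th block is
$$\theta_k+\frac\eta t\sum_{i=1}^t(-1)^{i-1}\frac{\phi(a_k)^i}{a_k}\,pE_{t-i}\,g_k.$$
Since $\eta j_k^\top j_k=a_k$, the residual there is, to first order,
$$r(\theta)\Big(1+\frac pt\sum_{i=1}^t(-1)^{i-1}E_{t-i}\sum_k\phi(a_k)^i\Big)=r(\theta)(1+pE_t).$$
The equality is Newton's identity. Subtracting $g_k$ from the new gradient block leaves $pE_tg_k+o(\|\delta\|)$. ∎

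Next, define the polynomial $F_N$ of degree $N-1$ by
$$F_N(\sin^2\varphi)=\frac{\sin^2N\varphi}{N^2\sin^2\varphi}.$$
Equivalently, $F_N(x)=(1-T_N(1-2x))/(2N^2x)$, where $T_N$ is the Chebyshev polynomial. It satisfies
$$F_N(0)=1,\qquad0\le F_N(x)\le\min\{1,\ 1/(N^2x)\}\quad(0<x\le1).\tag{8}$$

**Lemma 5.** *For integers $n,\nu\ge1$ there is a polynomial $R$ of degree at most $2\pi\sqrt{n\nu}$ with $R(0)=1$ and $0\le R(m)\le4^{-\nu}/m$ for $m=1,\dots,n$.*

*Proof.* For $1\le i\le\min\{\nu,n\}$, let
$$N_i=\lceil\pi\sqrt{n/i}\,\rceil,\qquad Z_i(m)=F_{N_i}\big(m\sin^2(\pi/N_i)/i\big).$$
For $0\le m\le n$ the argument of $F_{N_i}$ lies in $[0,1]$. Also $Z_i(0)=1$ and $Z_i(i)=0$. Since $N_i\sin(\pi/N_i)\ge2$, inequality (8) gives $0\le Z_i(m)\le i/(4m)$ for $1\le m\le n$.

Take $R=\prod_iZ_i$. It vanishes at $1,\dots,\min\{\nu,n\}$. For $\nu<m\le n$, its first factor is at most $1/(4m)$ and the other $\nu-1$ are at most $1/4$. Its degree is at most $\sum_{i\le\nu}\pi\sqrt{n/i}\le2\pi\sqrt{n\nu}$. ∎

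**Proof of Theorem 2.**

*Lower bound.* Let $n=\lfloor(d-1)/2\rfloor$, so that $d/4\le n\le d$. If $s>n$ there is nothing to prove. Otherwise Theorem 1 shows that $\Lambda$ is finite and that, with $y=s^2/n$,
$$\Lambda/n\le2c_1ye^{c_2y}\le e^{(2c_1+c_2)y}-1.$$
Hence $s^2\ge d\log(1+\Lambda/d)/(8c_1+4c_2)$.

*Unconditional construction.* Take $\phi(a)=a/(1+a)$ and
$$\gamma=\sum_{t=0}^d(-1)^tE_t=\prod_k(1+a_k)^{-1}.$$
By Lemma 4 this takes $d+1$ passes. It satisfies $0\le A\gamma\le1$ for all $a$.

*Explicit construction.* Take the classical choice $\gamma=F_N(A/\Lambda)$ with $N=\lceil\sqrt{\Lambda/2}\,\rceil$. Then (8) implies (7). By Lemma 4 with $\phi(a)=a$, each multiplication by $A$ costs one explicit pass, so $N$ passes suffice. For $2\le\Lambda\le d$ this has the claimed order, because $d\log(1+\Lambda/d)\ge\Lambda\log2$.

*Intermediate construction.* Let $d<\Lambda<\infty$ and $\Gamma=\Lambda/d$. Few layers can have very large curvature, so we treat each scale separately. Put $\alpha_0=1$ and $\alpha_l=4^l\Gamma$ for $l\ge1$. For $0\le l\le\lfloor\log_4d\rfloor$, define
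$$n_l=\lfloor2d/4^l\rfloor,\qquad\nu_l=\lceil\log_4\Gamma\rceil+2(l+1),\qquad m_l=\#\{k:a_k\ge\alpha_l\}.$$
Let $\phi_l$ equal 0 below $\alpha_l/2$, equal 1 above $\alpha_l$, and be linear in between. If $A\le\Lambda$, at most $n_l$ layers have $\phi_l(a_k)>0$. For $l=0$ this holds because $n_0\ge d$, and for $l\ge1$ because $2\Lambda/\alpha_l=2d/4^l$.

Let $R_l$ be the polynomial of Lemma 5 for $(n_l,\nu_l)$. Let $X_l$ be a sum of independent Bernoulli variables with means $\phi_l(a_1),\dots,\phi_l(a_d)$, and define
$$\gamma_l(a)=\mathbb E\,R_l(X_l).$$
The expectation of $\binom{X_l}t$ is the elementary symmetric polynomial of degree $t$ in these means. Expanding $R_l$ in binomial coefficients and applying Lemma 4 shows that multiplication by $\gamma_l$ costs at most $\deg R_l$ passes. Since $m_l\le X_l\le n_l$, we have
$$\gamma_l(0)=1,\qquad0\le\gamma_l\le1,\qquad m_l\gamma_l\le4^{-\nu_l}.$$

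Finally, let $A_0=\sum_k\min\{a_k,1\}\le d$ and $N=\lceil\sqrt d\,\rceil$, and take
$$\gamma=F_N(A_0/d)\prod_l\gamma_l.$$
Since $\alpha_{\lfloor\log_4d\rfloor+1}>\Lambda$, each $a_k$ is either less than 1 or lies in $[\alpha_l,\alpha_{l+1})$ for one of our levels $l$. Thus $A\le A_0+\sum_l\alpha_{l+1}m_l$, and
$$0\le A\gamma\le\frac d{N^2}+\sum_l\alpha_{l+1}4^{-\nu_l}\le1+\sum_{l\ge0}4^{-(l+1)}<2.$$
This proves (7). Multiplication by $A_0$ costs one pass, by Lemma 4. The total number of passes is therefore at most
$$N+\sum_l2\pi\sqrt{n_l\nu_l}\le N+2\pi\sqrt{2d(\log_4\Gamma+3)}\sum_{l\ge0}2^{-l}\sqrt{l+1},$$
which is $O(\sqrt{d\log(1+\Gamma)})$. ∎

## Appendix D. More accurate layer-wise updates

**Proof of Theorem 3(a).** By (4), $\|u\|\le\eta\sqrt L$ and $\|u-\eta j\|\le\eta^2L^{3/2}$. Let $v$ be the orthogonal projection of $\delta$ onto the span of the vectors $j$ in the dataset, and let $v^+$ be its value after one step of (1). Since $j^\top\delta=j^\top v$,
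$$\|v^+\|^2\le\|v\|^2-2\eta(j^\top v)^2+2\eta^2L^{3/2}\|v\|\,|j^\top v|+\eta^2L(j^\top v)^2.$$
Put $V=\mathbb E(j^\top v)^2\ge\lambda\|v\|^2$, where the expectation is over the sampled datapoint. Then $\|v\|\,\mathbb E|j^\top v|\le V/\sqrt\lambda$. Using $\kappa\ge1$,
$$\mathbb E\|v^+\|^2\le\|v\|^2-\eta V\big(2-2\eta L\sqrt\kappa-\eta L\big)\le(1-\eta\lambda/2)\|v\|^2.$$
Each step changes $\delta$ by at most $\eta L\|v\|$. The expected total length of the path is therefore finite, and $\delta$ converges almost surely. ∎

**Proof of Theorem 3(b).** Let $\zeta>0$ be small and $X$ be large. Take
$$f_\theta(x)=\mathrm{relu}\big(W_2\,\mathrm{relu}(W_1x+B_1)+B_2\big),\qquad\eta=\zeta/X^2,$$
and $\theta^*=(W_1,B_1,W_2,B_2)=(2,-2\zeta X,1,0)$. Datapoint $l\in\{1,2\}$ has input $lX$, label $2X(l-\zeta)$ and weight one. All pre-activations are positive, and $\theta^*$ fits both labels. The two blocks of $j$ for datapoint $l$ are $(lX,1)$ and $(2X(l-\zeta),1)$.

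By (4), as $X\to\infty$ the matrix $K$ of Lemma 1 tends to $\zeta JU^\top$, where the $l$th rows of $J$ and $U$ are
$$\big(l,\ 2(l-\zeta)\big)\qquad\text{and}\qquad\Big(\frac l{1+\zeta l^2},\ \frac{2(l-\zeta)}{1+4\zeta(l-\zeta)^2}\Big).$$
Explicitly,
$$J=\begin{pmatrix}1&2-2\zeta\\2&4-2\zeta\end{pmatrix},\qquad U=\begin{pmatrix}1-\zeta&2-10\zeta\\2-8\zeta&4-66\zeta\end{pmatrix}+O(\zeta^2).$$
So $\det J=2\zeta$ and $\det U=-34\zeta+O(\zeta^2)$.

In the same limit, $L/X^2\to20+O(\zeta)$, and $\lambda/X^2$ tends to the smaller eigenvalue of $JJ^\top/2$. That eigenvalue is $\frac2{25}\zeta^2(1+O(\zeta))$. Hence
$$\eta L\to20\zeta+O(\zeta^2),\qquad\eta L\sqrt\kappa\to20\sqrt{250}+O(\zeta).$$
Note that $20\sqrt{250}<317$. Fix $\zeta$ small enough, and then $X$ large enough, that $\eta L<\varepsilon$, $\eta L\sqrt\kappa<320$, all entries of $K$ lie in $(0,1)$, and $\det K<0$. Lemma 1 gives instability.

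It remains to treat the nonlinear iterates. Let $r_1,r_2$ be the two residuals. By (4), a step on datapoint $l$ acts as
$$r_m\leftarrow r_m-(K_{ml}+o(1))\,r_l\qquad(m=1,2),$$
where $o(1)$ tends to zero as $\theta\to\theta^*$. Within a small enough ball around $\theta^*$, every step therefore preserves the condition $r_1>0>r_2$, and increases the magnitude of the residual that was not sampled. This condition defines an open set. Its closure contains $\theta^*$, because the two residual gradients are independent.

Since $\det K<0$, we can choose $\xi$ with $K_{11}/K_{21}<\xi<K_{12}/K_{22}$. Let $\Phi=|r_1|+\xi|r_2|$. Steps on the two datapoints increase $\Phi$ by
$$(\xi K_{21}-K_{11}+o(1))|r_1|\qquad\text{and}\qquad(K_{12}-\xi K_{22}+o(1))|r_2|,$$
respectively. After shrinking the ball, both coefficients exceed a fixed positive constant. So $\Phi$ never decreases, and any two consecutive steps on different datapoints multiply it by at least a fixed factor greater than one. Such pairs occur infinitely often. Since $\Phi$ is bounded on the ball, the iterates must leave it. ∎
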